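# A short proof of the shape of the mean–variance frontier with a drawdown constraint

Claude

*Autonomous unpublished manuscript*

**Keywords:** Efficient frontier; Drawdown constraint; Complete market; Corner portfolios; Fund separation

**Abstract.** This paper gives an elementary proof of the theorem of Yao, Lai, Ma and Zheng on the mean–variance frontier with a drawdown constraint, in a one-period market that (1) has finitely many states, (2) is complete and (3) admits no arbitrage. First, we write down the corner portfolios, which are calls and puts on the pricing density, and obtain the exact condition for an optimal portfolio to exist. Then, using one variance identity, we show that the frontier is continuous and convex and is made of finitely many hyperbolic arcs and straight segments. It is smooth except at the risk-free point. If the floor is below the risk-free return and the pricing density takes $s\ge2$ values, there are exactly $2s-4$ arcs, and the two straight segments fill a single subinterval. Finally, we derive the investment strategies and give a numerical example.

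## 1. Introduction

In the model of Markowitz [1], an investor minimizes the variance of a portfolio for a given expected return. Inequality constraints break the resulting frontier into pieces. Markowitz [2] traces these pieces by the critical line method, in which every optimal portfolio is a mixture of two adjacent corner portfolios. Dybvig [3] studies the kinks that can occur between pieces when short sales are restricted.

An investor may also require that the return never fall below a floor $d$. In a one-period model this is called a drawdown constraint. Grossman and Zhou [4] study a continuous-time constraint in which the floor depends on past wealth, and Chekhlov et al. [5] use drawdown as a risk measure. Alexander and Baptista [6] add the one-period constraint to a finite-state mean–variance model and prove a fund separation theorem.

The work closest to this paper is Yao et al. [7], who treat a complete, arbitrage-free market with finitely many states. Their main theorem says that the frontier is continuous and convex, that it is formed of finitely many smoothly joined hyperbolic and straight pieces, and that the straight pieces occupy at most one subinterval. They also show that the covariance matrix is singular, characterize the existence of an optimum, and prove fund separation. We take these statements from the abstract and introduction of [7]. Its later sections were not available to us, so we compare our proof with the two established methods for such problems.

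The first method is parametric quadratic programming [2]; see Schmelzer and Hastie [8] and Schmelzer [9] for recent accounts. One solves a Kuhn–Tucker system for each set of binding constraints and then studies the passage from one set to the next. Singular systems and ties need care. For the present theorem one must also exclude kinks and decide which pieces are straight.

The second method optimizes directly over payoffs, as in Korn and Trautmann [10] and Bielecki et al. [11]. The optimal payoff is the positive part of an affine function of the pricing density. Its two coefficients are determined by two nonlinear equations, whose solvability has to be proved; see also Li and Xu [12, Section 4]. Hansen and Jagannathan [13] use the same truncation for nonnegative discount factors of least variance.

We borrow the truncated form from [10,11,13] and interpolation between corners from [2]. Sorting to locate thresholds is also familiar, for example from Chen and Ye [14] and Kercheval and Sowunmi [15]. What shortens the proof is the observation that the corners can be listed in advance, as positive parts of affine functions in which *neighbours never have opposite signs*. This one fact makes the segments between corners optimal and makes the joints smooth. The proof needs no Kuhn–Tucker theorem, matrix inversion, compactness argument or equations for multipliers.

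The contributions, all for the market of [7], are as follows: (1) we give a short, self-contained proof of the main theorem and the existence criterion; (2) the proof gives every breakpoint in closed form and the exact number of pieces; (3) fund separation follows directly. The core of the argument is Lemma 2, Lemma 3 and Theorem 2.

## 2. Notation, assumptions and the model

Let $\Pi=\{1,\dots,m\}$ be the set of states, each of positive probability. There are $n$ securities with returns $r_1,\dots,r_n$, mean vector $U$ and covariance matrix $\Sigma$. A position $W=(w_1,\dots,w_n)'\in\mathbb R^n$ costs $\sum_i w_i$ and pays $\sum_i w_i(1+r_i)$. A *portfolio* is a position of cost one, and its return is $r_p=\sum_i w_ir_i$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

The following assumptions hold throughout.

**Assumption 1 (completeness).** Every random variable on $\Pi$ is the payoff of a position.

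**Assumption 2 (no arbitrage).** A position with nonnegative payoff has nonnegative cost. The cost is positive if, in addition, the payoff is not identically zero.

For a floor $d$ and a target mean $u$, the model is

$$
\min_W\ W'\Sigma W\quad\text{subject to}\quad \sum_iw_i=1,\quad U'W=u,\quad \mathbb P(r_p\ge d)=1. \tag{1}
$$

Denote the minimum by $\sigma^2(u)$. The *frontier* is the graph of the standard deviation $\sigma(u)$. We treat all feasible $u$, including the dominated branch. Let $r_f$ be the risk-free return.

**Lemma 1.** *There is a random variable $\xi>0$ with $E\xi=1$ such that $X$ is the return of a portfolio if and only if $E[\xi X]=r_f$. Moreover, $\Sigma$ is singular.*

**Proof.** Applying Assumption 2 to $W$ and $-W$ shows that a zero payoff has zero cost. Hence cost is a linear function $\pi$ of the payoff. It is defined on all random variables and is positive on the indicator of each state. We may therefore write $\pi(X)=\pi(1)E[\xi X]$ with $\xi>0$ and $E\xi=1$, where $\pi(1)=1/(1+r_f)$. Now $X$ is a portfolio return exactly when $\pi(1+X)=1$, that is, when $E[\xi X]=r_f$. A portfolio with constant return $r_f$ has $W\neq0$ and $W'\Sigma W=0$, so the positive semidefinite matrix $\Sigma$ is singular. ∎

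We call $\xi$ the *pricing density* and denote its distinct values by $a_1<\dots<a_s$. Put $c=r_f-d$. In terms of the surplus $Y=r_p-d$, model (1) becomes

$$
\sigma^2(u)=\min\{\operatorname{Var}Y:\ Y\in\mathcal F,\ EY=u-d\},\qquad
\mathcal F=\{Y\ge0:\ E[\xi Y]=c\}. \tag{2}
$$

Every $Y\in\mathcal F$ satisfies $0\le a_1EY\le c\le a_sEY$. Feasibility therefore requires

$$
d\le r_f\qquad\text{and}\qquad u\in J:=\Big[d+\frac{c}{a_s},\ d+\frac{c}{a_1}\Big]. \tag{3}
$$

If (3) holds and either $c=0$ or $s=1$, then $J=\{r_f\}$. The constant $r_f$ is then the unique optimal return, and the frontier is a single point. We call the remaining case, $c>0$ and $s\ge2$, the *nontrivial case*.

## 3. Existence and form of the optimal solution

**Lemma 2.** *Let $L=\alpha+\beta\xi$ with $\alpha,\beta\in\mathbb R$, and suppose that $Y=L^+$ belongs to $\mathcal F$. Then every $Z\in\mathcal F$ satisfies*

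$$
\operatorname{Var}Z=\operatorname{Var}Y+2(\alpha-EY)\,E[Z-Y]+\operatorname{Var}(Z-Y)+2E[L^-Z]. \tag{4}
$$

*In particular, $Y$ is the unique solution of (2) for its own mean.*

**Proof.** We have $Y=L+L^-$, $\ L^-Y=0$ and $E[\xi(Z-Y)]=0$. Hence

$$
E[Y(Z-Y)]=\alpha E[Z-Y]+E[L^-Z].
$$

Substituting this into $\operatorname{Var}Z=\operatorname{Var}Y+2\operatorname{Cov}(Y,Z-Y)+\operatorname{Var}(Z-Y)$ gives (4). If $EZ=EY$, then (4) and $Z\ge 0$ give $\operatorname{Var}Z\ge\operatorname{Var}Y+E[(Z-Y)^2]$. ∎

In the nontrivial case, put $N=2s-2$ and let $L_1,\dots,L_N$ be the list

$$
\xi-a_{s-1},\ \dots,\ \xi-a_1,\qquad a_s-\xi,\ \dots,\ a_2-\xi .
$$

Their positive parts are nonzero calls and puts on $\xi$. Scale them to lie in $\mathcal F$:

$$
Y_i=\frac{c\,L_i^+}{E[\xi L_i^+]},\qquad \mu_i=d+EY_i,\qquad i=1,\dots,N. \tag{5}
$$

The two middle terms $L_{s-1}$ and $L_s$ are nonnegative, and $\xi$ takes no value strictly between $a_k$ and $a_{k+1}$. Therefore

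$$
L_iL_{i+1}\ge0\quad\text{in every state},\qquad i=1,\dots,N-1. \tag{6}
$$

**Lemma 3.** *In the nontrivial case, $\mu_1<\dots<\mu_N$ and $J=[\mu_1,\mu_N]$. For $u\in[\mu_i,\mu_{i+1}]$, the unique solution of (2) is*

$$
Y(u)=Y_i+(u-\mu_i)D_i,\qquad D_i=\frac{Y_{i+1}-Y_i}{\mu_{i+1}-\mu_i}. \tag{7}
$$

**Proof.** By (6),

$$
xL_i^++yL_{i+1}^+=(xL_i+yL_{i+1})^+\qquad\text{for all }x,y\ge0 .
$$

So Lemma 2 applies to every point of the segment $[Y_i,Y_{i+1}]$, and each such point is the unique optimum for its mean. It remains to order the means.

The corners $Y_i$ and $Y_{i+1}$ have different supports, so uniqueness gives $\mu_i\ne\mu_{i+1}$. All points of the open segment $(Y_i,Y_{i+1})$ have the same support $S_i$. The sets $S_1,\dots,S_{N-1}$ are, in order,

$$
\{\xi\ge a_{s-1}\}\subsetneq\dots\subsetneq\{\xi\ge a_1\}=\Pi=\{\xi\le a_s\}\supsetneq\dots\supsetneq\{\xi\le a_2\}, \tag{8}
$$

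with $S_{s-1}=\Pi$. If $\mu_{i-1}$ and $\mu_{i+1}$ were on the same side of $\mu_i$, the two open segments at $Y_i$ would contain optima with equal means and different supports. This contradicts uniqueness, so $(\mu_i)$ is strictly monotone.

Finally, $Y_1$ is supported on $\{\xi=a_s\}$ and $Y_N$ on $\{\xi=a_1\}$. Hence $\mu_1=d+c/a_s<d+c/a_1=\mu_N$. ∎

**Theorem 1.** *Model (1) has an optimal solution if and only if (3) holds. The optimal return is then unique.*

**Proof.** Necessity and the one-point cases were settled in Section 2. Lemma 3 covers the nontrivial case. ∎

## 4. Characterization of the efficient frontier

We now prove the main theorem of [7], with the pieces identified. Outside the nontrivial case the frontier is empty or a single point.

**Theorem 2.** *Suppose that $d<r_f$ and $s\ge2$. Then the following hold.*

1. *The function $\sigma$ is continuous and convex on $J$.*

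2. *The middle subinterval $[\mu_{s-1},\mu_s]$ contains $r_f$ in its interior, and on it*
$$
\sigma(u)=\frac{|u-r_f|}{\sqrt{\operatorname{Var}\xi}}.
$$

3. *On each of the other $2s-4$ subintervals $[\mu_i,\mu_{i+1}]$, the frontier is an arc of a hyperbola*
$$
\sigma^2=A_i(u-b_i)^2+C_i,\qquad A_i>0,\quad C_i>0.
$$

4. *The function $\sigma^2$ is continuously differentiable on $J$, and $\sigma$ is continuously differentiable on $J\setminus\{r_f\}$. In particular, adjacent pieces have a common tangent at every interior breakpoint $\mu_i$.*

**Proof.** *Continuity and convexity.* The map $u\mapsto Y(u)$ in (7) is continuous, hence so is $\sigma$. For $0\le t\le1$, the surplus $tY(u)+(1-t)Y(v)$ is feasible for the target $tu+(1-t)v$. By the triangle inequality, its standard deviation is at most $t\sigma(u)+(1-t)\sigma(v)$. This proves part 1.

*The pieces.* Since $ED_i=1$ and $E[\xi D_i]=0$, the variable $D_i$ is not constant, so $A_i:=\operatorname{Var}D_i>0$. Taking the variance in (7) and completing the square gives

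$$
\sigma^2(u)=A_i(u-b_i)^2+C_i\qquad\text{on }[\mu_i,\mu_{i+1}],
$$

where $C_i\ge0$ is the least variance on the whole line $\ell_i$ through $Y_i$ and $Y_{i+1}$. Thus $C_i=0$ exactly when $\ell_i$ contains a constant. That constant can only be $c$, because $E[\xi Y]=c$ along $\ell_i$.

If $i\ne s-1$, every point of $\ell_i$ vanishes on the nonempty set $\Pi\setminus S_i$. Since $c>0$, we get $C_i>0$. This proves part 3.

If $i=s-1$, then $L_{s-1}^++L_s^+=a_s-a_1$ is a positive constant. So $c=xY_{s-1}+yY_s$ for some $x,y>0$, and applying $E[\xi\,\cdot\,]$ gives $x+y=1$. Hence $C_{s-1}=0$, and $b_{s-1}=d+c=r_f$ lies strictly between $\mu_{s-1}$ and $\mu_s$. Here $D_{s-1}$ is affine in $\xi$, so the conditions $ED_{s-1}=1$ and $E[\xi D_{s-1}]=0$ force $D_{s-1}=1-(\xi-1)/\operatorname{Var}\xi$. Thus $A_{s-1}=1/\operatorname{Var}\xi$, which proves part 2.

*The joints.* Let $1<i<N$. By (6), all of $Y_{i-1},Y_i,Y_{i+1}$ vanish where $L_i<0$. Hence so does $Y(u)$ for $u\in[\mu_{i-1},\mu_{i+1}]$. Apply (4) with $Y=Y_i$ and $Z=Y(u)$, taking $L=cL_i/E[\xi L_i^+]$. The last term is zero, and we obtain

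$$
\sigma^2(u)=\sigma^2(\mu_i)+2(\alpha-EY_i)(u-\mu_i)+O\big((u-\mu_i)^2\big),
$$

with the same $\alpha$ on both sides of $\mu_i$. So the two quadratics meeting at $\mu_i$ have the same derivative there. By parts 2 and 3, $\sigma$ vanishes only at $r_f$. Taking the square root proves part 4. ∎

**Remark 1.** Since $\sigma$ is convex and vanishes only at $r_f$, the undominated branch is $u\ge r_f$. It consists of one straight segment followed by $s-2$ hyperbolic arcs, and it is smooth throughout. On the full frontier, the two straight segments meet at an angle at the risk-free point, just as in the unconstrained model.

**Remark 2.** The number of pieces cannot be reduced, because adjacent pieces have different $A_i$. Let $j,k$ be adjacent indices with $S_j\subsetneq S_k$. By (6), $D_k$ agrees on $S_k$ with an affine function of $\xi$. The difference $D_j-D_k$ vanishes off $S_k$ and is orthogonal to $1$ and $\xi$, so it is orthogonal to $D_k$. Therefore

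$$
A_j=A_k+E[(D_j-D_k)^2].
$$

The lines $\ell_j$ and $\ell_k$ share a corner and are distinct by (8). So $D_j\ne D_k$, and $A_j>A_k$.

## 5. Fund separation and investment strategies

**Theorem 3.** *Suppose that $d<r_f$ and $s\ge2$, and let $W_i$ be any portfolio with return $d+Y_i$.*

1. *For $u\in[\mu_i,\mu_{i+1}]$, an optimal portfolio is*
$$
W(u)=\frac{\mu_{i+1}-u}{\mu_{i+1}-\mu_i}\,W_i+\frac{u-\mu_i}{\mu_{i+1}-\mu_i}\,W_{i+1}. \tag{9}
$$
*All other optimal portfolios are obtained by adding a position with zero payoff.*

2. *If the floor binds in $K$ states, the optimal return is attained by a portfolio of $K+2$ funds. Their payoffs are proportional to $1$, to $\xi$, and to the indicators of those $K$ states.*

**Proof.** The $W_i$ exist by Lemma 1, and (9) has return $d+Y(u)$. Uniqueness of the optimal return gives part 1.

For part 2, write $Y(u)=L^+$ with $L$ affine in $\xi$, as in the proof of Lemma 3. The optimal payoff is $1+d+L+L^-$, and $L^-$ vanishes outside the binding states. So this payoff is a linear combination of the $K+2$ stated payoffs. Each of these has positive cost and can be scaled to cost one. The coefficients then sum to one. ∎

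Part 2 is the complete-market form of the $K+2$ fund separation of [6]. Part 1 gives an investment rule in three steps:

1. Compute $\xi$ and sort its values.
2. Form the corners (5) and replicate their returns $d+Y_i$.
3. Locate the target $u$ among the $\mu_i$ and hold the mixture (9).

## 6. A numerical example

All returns in this section are in percent. Take three equally likely states and three securities with returns

$$
r_1=(4,4,4),\qquad r_2=(22,4,-2),\qquad r_3=(4,13,-2).
$$

The market is complete and arbitrage-free, with $r_f=4$, $\xi=(1/2,1,3/2)$ and $\operatorname{Var}\xi=1/6$. Let $d=-8$. Then $c=12$ and $J=[0,16]$, and (5) gives the following corners.

| $i$ | $L_i$ | Return $d+Y_i$ | $\mu_i$ | Portfolio $W_i'$ |
|---|---|---|---|---|
| 1 | $\xi-1$ | $(-8,-8,16)$ | 0 | $(3,-2/3,-4/3)$ |
| 2 | $\xi-1/2$ | $(-8,1,10)$ | 1 | $(2,-2/3,-1/3)$ |
| 3 | $3/2-\xi$ | $(28,10,-8)$ | 10 | $(-1,4/3,2/3)$ |
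| 4 | $1-\xi$ | $(64,-8,-8)$ | 16 | $(-1,10/3,-4/3)$ |

Interpolating between them yields

$$
\sigma^2(u)=
\begin{cases}
38u^2-112u+128, & 0\le u\le1,\\
6(u-4)^2, & 1\le u\le10,\\
14u^2-208u+896, & 10\le u\le16.
\end{cases}
$$

At $u=1$ the adjacent formulas both have value $54$ and derivative $-36$. At $u=10$ they both have value $216$ and derivative $72$. There are $2s-4=2$ hyperbolic arcs, with the straight segments between them, as Theorem 2 asserts.

## 7. Conclusion

In a complete, arbitrage-free market with finitely many states, and outside the trivial cases, the optimal surpluses form a polygonal path whose corners are calls and puts on the pricing density. The identity (4) and the sign property (6) show that this path is optimal and that its variance is continuously differentiable. Exactly one edge contains the risk-free portfolio. That edge gives the straight part of the frontier, and every other edge gives a hyperbolic arc.
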